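# Tight Bounds for Private Aggregation via Message-Dependent Imperfect Shuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghazi, Kumar, Manurangsi, Nelson, and Zhou showed that $n$ users can privately compute a sum with the accuracy of a trusted curator even when their shufflers are only $\gamma$-imperfect. Their shufflers are independent of the messages. We determine the cost of removing this assumption, while still requiring the permutation to be $\gamma$-imperfect on every batch of messages.

Let $\varepsilon\le1$ be constant, let $\delta$ be inverse-polynomial in $n$, and let $\gamma\le 1$. We consider non-interactive protocols in which each user sends one message, possibly a dummy, to each of $m$ shufflers. If each shuffler may depend on its own batch, then $m=\Theta(1+\gamma^2n/\log n)$ is necessary for error $o(\sqrt n)$ and sufficient for error $O(1)$. If the shufflers may depend on all messages, there is a threshold at $\gamma=\Theta(1/\sqrt{n\log n})$. Below it, constantly many messages give constant error. Above it, no number of messages gives error $o(\sqrt n)$. Both lower bounds use only the Laplace-delay shufflers that motivated the imperfect shuffle model.

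## 1 Introduction

Differential privacy (DP) limits what an observer can learn about any one participant in a computation.

**Definition 1.1** (Differential privacy [DMNS06, DKM+06]). A randomized algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(x)\in F]\le e^\varepsilon\Pr[\mathcal A(x')\in F]+\delta$ for every event $F$ and all $x,x'$ that differ in one user's input.

We consider real summation, in which user $i\in[n]$ holds $x_i\in[0,1]$ and an analyzer estimates $\sum_i x_i$. The *error* of a protocol is its expected absolute error on the worst input. For constant $\varepsilon$, a trusted curator achieves error $O(1)$ [DMNS06]. In the local model, where the analyzer knows the sender of every message, the optimal error is $\Theta(\sqrt n)$ [BNO08, CSS12].

The shuffle model [BEM+17, CSU+19, EFM+19] hides the senders by permuting the messages uniformly. In this model, the split-and-mix protocol [IKOS06] achieves error $O(1)$ with $O(1)$ messages per user when $\delta$ is inverse-polynomial [BBGN20, GMPV20]. Ghazi, Kumar, Manurangsi, Nelson, and Zhou [GKM+23] extended this guarantee to shufflers with constant distortion. They also asked whether it holds with a single shuffler for all messages, and whether privacy transfers in general from perfect to imperfect shufflers.

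In this paper, we show that their guarantee and both proposed extensions fail once the imperfection may depend on the messages, and we determine how much distortion can be tolerated.

### 1.1 Model and Motivation

Let $\mathrm{Swap}(\pi,\pi')$ be the least number of transpositions that turn $\pi$ into $\pi'$. Following [GKM+23], a random permutation $\mathcal S$ of $[n]$ is a *$\gamma$-imperfect shuffler* if
$$\Pr[\mathcal S=\pi]\le e^{\gamma\cdot \mathrm{Swap}(\pi,\pi')}\Pr[\mathcal S=\pi']\qquad\text{for all }\pi,\pi'.$$

Their motivating example is what we call a *timing shuffler*. The message of user $i$ arrives at time $t_i+\tau_i$. The offsets $t_i\in[0,1]$ are adversarial, and the delays $\tau_i$ are independent Laplace variables of scale $2/\gamma$. The analyzer receives the messages in order of arrival, without senders or timestamps. Exchanging two arrival times changes their joint density by a factor of at most $e^\gamma$, so this shuffler is $\gamma$-imperfect.

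The last conclusion holds however the offsets are chosen. In particular, it holds if they come from a faulty or subverted component whose processing time depends on the batch it handles. The analysis of [GKM+23], however, draws the permutations independently of the messages. For $\gamma=0$ independence is automatic, since there is only one admissible distribution. For $\gamma>0$ it is an additional assumption, which the next definition removes.

**Definition 1.2** (Message-dependent shuffler). Let $\mathcal Y$ be a finite message alphabet. A *message-dependent $\gamma$-imperfect shuffler* is a family $(\mathcal S_y)_{y\in\mathcal Y^n}$ of $\gamma$-imperfect shufflers. On the batch $y$, it draws $\pi\sim\mathcal S_y$ and places $y_i$ in position $\pi(i)$.

In an *$m$-message protocol*, user $i$ applies a randomizer to $x_i$ to obtain $\vec y_i=(y_{i,1},\dots,y_{i,m})$. The $j$-th *batch* $(y_{1,j},\dots,y_{n,j})$ goes to the $j$-th shuffler. As in [GKM+23], every user sends one message to every shuffler, so dummy messages are counted. We study two models.

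- In the *$\gamma$-MD-shuffle model*, the distribution of the $j$-th permutation may depend on the $j$-th batch.
- In the *pooled $\gamma$-MD-shuffle model*, it may depend on all $mn$ messages.

In both, the permutations are $\gamma$-imperfect and independent given the messages. The analyzer's *view* consists of the $m$ permuted batches, and the shufflers have no other channel to the analyzer. A protocol is $(\varepsilon,\delta)$-DP if its view is $(\varepsilon,\delta)$-DP for every admissible choice of shufflers.

Our lower bounds allow different randomizers for different users, as well as a public random string $\rho$ seen by all parties and shufflers. Our protocols use no public randomness.

### 1.2 Our Contributions

Our main result is a lower bound for all protocols, with no restriction on message length.

**Theorem 1.3.** Let $n\ge3$, $0<\gamma\le1$, $\varepsilon\le1$, and $\delta\le1/100$. Every $(\varepsilon,\delta)$-DP summation protocol in the $\gamma$-MD-shuffle model with
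$$m\le10^{-5}\cdot\frac{\gamma^2n}{\log n}$$
messages per user has error at least $\sqrt n/20$. This holds even for binary inputs, and even if privacy is required only against timing shufflers with message-dependent offsets.

Thus at constant distortion, where [GKM+23] need $O(1)$ messages, message dependence forces $\Omega(n/\log n)$ messages just to improve on the order of the local error. We match this bound.

**Theorem 1.4.** Let $n$ be sufficiently large, $0\le\gamma\le1$, $0<\varepsilon\le1$, and $0<\delta<1$. There is an $(\varepsilon,\delta)$-DP summation protocol in the $\gamma$-MD-shuffle model with error $O(1/\varepsilon)$ and
$$m=O\left(\left(1+\frac{\gamma^2n}{\log n}\right)\left(1+\frac{\log(1/\delta)}{\log n}\right)\right)$$
messages per user, each of $O(\log(mn))$ bits.

For constant $\varepsilon\le 1$ and $\delta=n^{-\Theta(1)}$, the message complexity is therefore $\Theta(1+\gamma^2n/\log n)$ for all $\gamma\le1$. In particular, constant error with constantly many messages is possible exactly when $\gamma=O(\sqrt{\log n/n})$.

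In the pooled model, additional messages cannot compensate for the distortion.

**Theorem 1.5.** There are constants $c,C>0$ such that the following hold in the pooled $\gamma$-MD-shuffle model, for sufficiently large $n$, $0<\varepsilon\le1$, and $e^{-n}\le\delta\le10^{-7}$.

1. If $\gamma\ge C/\sqrt{n\log(1/\delta)}$, then every $(\varepsilon,\delta)$-DP summation protocol has error at least $\sqrt n/150$, whatever its number of messages. Timing shufflers again suffice.
2. For some $m=O(1+\log(1/\delta)/\log n)$, there is an $m$-message protocol with error $O(1/\varepsilon)$ that is $(\varepsilon,\delta)$-DP whenever $\gamma\le c\varepsilon/\sqrt{mn\log(1/\delta)}$.

Both parts also hold if a single message-dependent $\gamma$-imperfect shuffler permutes all $mn$ messages together.

These lower bounds do not contradict [GKM+23], and they make no claim about shufflers that are independent of the messages.

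### 1.3 Overview of our Techniques

**Signaling through other users.** The position of any one message is nearly uniform, so delaying a target user reveals little. Instead, our shuffler delays a set of messages chosen to encode the target's message. About $\gamma^{-2}\log n$ messages suffice to carry this signal through the Laplace noise.

The difficulty is that the protocol chooses the multiplicities of the messages, and the order of equal messages is invisible. We construct a code for an arbitrary multiset that can name the messages of all but $O(\gamma^{-2}\log n)$ users. With few batches, a typical user is then exposed in all of them.

**Linked shares.** For the upper bound, we let each shuffler carry only $O(\gamma^{-2}\log n)$ non-dummy messages. It can still leak a small multiple of $\log n$ bits. This is dangerous for additive shares, because their leading bits carry information about their sum.

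When $\gamma$ is polynomially small, we write each share as $ab+u$ and send $(a,u)$ and $b$ through different shufflers under a common random label. In a second moment calculation, the bilinear term cancels most of the dependence on the messages.

**Scattered shares.** For larger $\gamma$, too few users share a shuffler to hide one another. Each user therefore picks its shufflers at random. We show that many users of *other* shufflers then produce outputs distributed as if the target had been the sender. These users form a perfectly shuffled crowd around the target.

### 1.4 Preliminaries

Logarithms are natural, $\mathrm{TVD}$ denotes total variation distance, $\mathbf e_i$ is the $i$-th unit vector, and $\bot$ is a dummy message. We do not optimize constants, and those in Theorem 1.4 are very large.

Our upper bounds use the shuffler only through the following moment bound. Its one-step estimate is the bounded-range inequality of Cesar and Rogers [CR21].

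**Lemma 1.6.** Let $\pi$ be $\gamma$-imperfect, and let $Z$ be a function of $(\pi(i_1),\dots,\pi(i_k))$ for distinct $i_1,\dots,i_k$. Let $U$ be the law of $Z$ under a uniform permutation, and let $L$ be the density of its actual law with respect to $U$. Then $\mathbb E_U[L^s]\le e^{s^2\gamma^2k}$ for all real $s$ with $|s|\ge1$.

*Proof.* Since $u\mapsto u^s$ is convex on $(0,\infty)$, Jensen's inequality lets us assume that $Z$ is the whole tuple. Write $L=L_1\cdots L_k$, where $L_a$ is the conditional density of $\pi(i_a)$ given the earlier positions.

Fix these earlier positions. For unused positions $p,p'$, exchanging $p$ and $p'$ is a single swap. It maps the consistent permutations with $\pi(i_a)=p$ bijectively to those with $\pi(i_a)=p'$. Hence $\log L_a$ lies in an interval of length $\gamma$.

Let $\kappa(s)$ be the logarithm of the conditional mean of $L_a^s$ under $U$. Then $\kappa(0)=\kappa(1)=0$. Also $\kappa''\le\gamma^2/4$, because $\kappa''$ is the variance of $\log L_a$ under a tilted law. So $\kappa(s)-s(s-1)\gamma^2/8$ is concave and vanishes at $0$ and $1$. For $|s|\ge1$ this gives $\kappa(s)\le s(s-1)\gamma^2/8\le s^2\gamma^2$. Apply this for $a=k,\dots,1$. ∎

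### 1.5 Related Work

The closest work is [GKM+23], which gives error $O(1/\varepsilon)$ with $O(e^{4\gamma}(1+\log(1/\delta)/\log n))$ messages for message-independent shufflers with $\gamma\le(\log\log n)/80$. Balle, Bell, and Gascón [BBG23] analyze split-and-mix for another message-independent approximate shuffler. The message lower bound of [GMPV20] concerns exact secure summation, and does not apply to DP with constant $\varepsilon$. Differentially oblivious shufflers [GKLX22] are a different relaxation, defined by comparing the views on two batches that differ by a swap. Wang et al. [WLD+25] study side channels that reveal a user's timing, message count, or message length. Our analyzer sees none of these. We know of no earlier bounds for the model of Definition 1.2.

Leaking secrets through biased randomness is a known idea in cryptography. It appears in the tampering attacks of Austrin et al. [ACM+14] and in algorithm-substitution attacks [BPR14]. Covert channels in mix networks are considered in [CGJ06].

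Our protocols build on split-and-mix and its second moment analyses [BBGN20, GMPV20]. We also use inner-product encodings against bounded leakage [CG88, DDV10], Fourier analysis of local leakage [BDIR18], and the clone decomposition of Feldman, McMillan, and Talwar [FMT21].

## 2 A Reduction to Guessing

In this section and the next, $x$ is uniform on $\{0,1\}^n$. Let $g_i=g_i(\rho,\vec y_i)$ be the more likely value of $x_i$ given the public string and the unshuffled messages of user $i$. Define $g_i$ arbitrarily on ties and on impossible arguments. Put
$$\mu_i=\Pr[g_i\ne x_i],\qquad\bar\mu=\frac1n\sum_i\mu_i.$$

The following is a version of the standard lower bound for the local model [BNO08, CSS12].

**Lemma 2.1.** With any shufflers, including perfect ones, the protocol has error at least $\bar\mu\sqrt n/3$.

*Proof.* Condition on $\rho$ and all messages. The $x_i$ are then independent Bernoulli variables with some means $p_i$, and they are independent of the estimate $\hat s$. Draw a fresh sample $x'$ from the same conditional law, and let $D=|\{i:x_i\ne x'_i\}|$.

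Given the set of these coordinates, their differences are independent uniform signs. By the triangle inequality and Khintchine's inequality,
$$2\,\mathbb E\Big|\hat s-\sum_ix_i\Big|\ge\mathbb E\Big|\sum_i(x_i-x_i')\Big|\ge\mathbb E\sqrt{D/2}\ge\frac{\mathbb E[D]}{\sqrt{2n}}.$$
Finally, $\mathbb E[D]=\mathbb E\sum_i2p_i(1-p_i)\ge\mathbb E\sum_i\min(p_i,1-p_i)=n\bar\mu$. ∎

It remains to bound $\bar\mu$ from below. Let $\hat x_i$ be any guess computed from the view, where abstaining is allowed. Applying Definition 1.1 to inputs that differ in coordinate $i$ and averaging gives
$$\Pr[\hat x_i=x_i]\le e^\varepsilon\Pr[\hat x_i=1-x_i]+\delta.\tag{1}$$
For $\varepsilon\le1$ and $\delta\le1/100$, a guess that never abstains therefore satisfies
$$\Pr[\hat x_i\ne x_i]\ge\frac{1-\delta}{1+e^\varepsilon}\ge\frac14.\tag{2}$$

## 3 Lower Bounds for Private Summation

Throughout this section, $0<\gamma\le1$. Given a batch $y$ and a set $A\subseteq\mathcal Y$ of values, let $w(A)=|\{i:y_i\in A\}|$. Let $\mathcal S[A]$ be the timing shuffler with $t_i=1$ if $y_i\in A$ and $t_i=0$ otherwise.

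For disjoint $P,Q\subseteq\mathcal Y$ with $w(P),w(Q)\ge K$, the analyzer makes *$K$ comparisons* as follows. It picks a uniform sequence of $K$ distinct output positions holding values in $P$, and independently such a sequence for $Q$. It pairs the two sequences in order. The set $P$ *wins* a pair if its position is the later one.

**Lemma 3.1.** Suppose the shuffler is $\mathcal S[A]$, with $P\subseteq A$ and $Q\cap A=\emptyset$. Then $P$ wins the $K$ comparisons independently, each with probability $\frac12+\theta$, where $\theta\ge\gamma/9$ depends only on $\gamma$.

*Proof.* Whatever the delays are, choosing the positions uniformly amounts to choosing their senders uniformly. So we may condition on $K$ disjoint pairs of senders without changing the law of the delays.

Each pair is then won independently with probability $\Pr[\tau'-\tau<1]$, for independent delays $\tau,\tau'$. The variable $\tau'-\tau$ is symmetric, and its density at $u\in[0,1]$ is
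$$\frac\gamma8\Big(1+\frac{\gamma u}2\Big)e^{-\gamma u/2}\ge\frac{3\gamma}{16\sqrt e}\ge\frac\gamma9.\qquad∎$$

### 3.1 Shufflers That See One Batch

We first construct the code. It is important that the weight left uncovered does not depend on the number of values.

**Lemma 3.2.** Let $V$ be a finite set with positive weights $w$, and let $K>0$. There are $G\subseteq V$ with $w(V\setminus G)\le65K$, and sets $A_v\subseteq V$ for $v\in G$, such that
$$w(A_v\setminus A_{v'})\ge K\qquad\text{for all distinct }v,v'\in G.$$

*Proof.* Call $v$ *heavy* if $w(v)\ge K$, and set $A_v=\{v\}$ for heavy $v$. Sort the other values by non-increasing weight. Cut this list greedily into consecutive bins $V_1,\dots,V_s$, each of weight in $[32K,33K)$, and a remainder of weight less than $32K$. Let $G$ consist of the heavy values and all bins except the last. Then $w(V\setminus G)\le65K$.

For $a<s$, we give each value in $V_a$ a subset of $V_{a+1}$. Let $\lambda<K$ be the largest weight in $V_{a+1}$. Let $N=2^d$ satisfy $8K<N\lambda\le16K$, so that $N\ge16$. Every value in $V_a$ has weight at least $\lambda$, and hence
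$$|V_a|\le33K/\lambda<5N.$$

Since $w(V_{a+1})\ge2N\lambda$, we can greedily extract $N$ disjoint subsets of $V_{a+1}$, each of weight in $[\lambda,2\lambda)$. Index them by the points of $\mathbb F_2^d$.

This space has $\frac23(N-1)(N-2)\ge5N$ affine subspaces of codimension two. Each has $N/4$ points, and two distinct ones share at most $N/8$ points. Give each $v\in V_a$ a different subspace, and let $A_v$ be the union of the subsets indexed by its points. For distinct $v,v'\in V_a$, we get $w(A_v\setminus A_{v'})\ge N\lambda/8>K$.

For every other pair of distinct values in $G$, the sets $A_v$ and $A_{v'}$ are disjoint and have weight at least $K$. ∎

**Lemma 3.3.** Let $n\ge3$. There are a randomized decoder $\mathrm{Dec}$ and message-dependent timing shufflers $\mathcal T_1,\dots,\mathcal T_n$ such that, for every batch $y$,
$$\frac1n\sum_{i=1}^n\Pr[\mathrm{Dec}(\mathcal T_i(y))\ne y_i]\le\frac{10^4\log n}{\gamma^2n}.$$

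*Proof.* Let $K=\lceil122\gamma^{-2}\log n\rceil$. For each multiset of messages, fix a code from Lemma 3.2, with the multiplicities as weights. Both the shuffler and the analyzer know the multiset, so both know the code. The shuffler $\mathcal T_i$ uses $\mathcal S[A_{y_i}]$ if $y_i\in G$, and $\mathcal S[\emptyset]$ otherwise.

For each pair $\{v,v'\}\subseteq G$, the decoder makes $K$ comparisons between $A_v\setminus A_{v'}$ and $A_{v'}\setminus A_v$. Say that $v$ *beats* $v'$ if the first set wins more than half of them. The decoder outputs the value in $G$ that beats all the others, or an arbitrary value if there is none.

Suppose $y_i\in G$. By Lemma 3.1 and Hoeffding's inequality, $y_i$ fails to beat a given $v'$ with probability at most $e^{-2\theta^2K}\le n^{-3}$. So decoding fails with probability at most $n^{-2}$. At most $65K$ users have $y_i\notin G$. The average failure probability is therefore at most $66K/n$, and $K\le123\gamma^{-2}\log n$. ∎

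**Proof of Theorem 1.3.** Fix $i$, and use $\mathcal T_i$ for each of the $m$ shufflers. Decoding every batch gives an estimate $\hat y_i$ of $\vec y_i$. Applying (2) to the guess $g_i(\rho,\hat y_i)$ yields
$$\tfrac14\le\mu_i+\Pr[\hat y_i\ne\vec y_i].$$

The law of the messages does not depend on which user is targeted. We may therefore average over $i$, and apply Lemma 3.3 with a union bound over the batches:
$$\bar\mu\ge\frac14-m\cdot\frac{10^4\log n}{\gamma^2n}\ge\frac3{20}.$$
Lemma 2.1 gives error at least $\sqrt n/20$. ∎

### 3.2 Shufflers That See All Batches

A pooled shuffler can compute $g_i$ itself, so it only has to signal one bit. We use the following tail bound [MV08, Proposition 7.3.2]. For even $N$ and every integer $0\le h\le N/8$,
$$\Pr[\mathrm{Bin}(N,1/2)\ge N/2+h]\ge\tfrac1{15}e^{-16h^2/N}.\tag{3}$$

**Proof of Theorem 1.5, part 1.** Take $C=16000$. We may assume $\gamma\le1$, since rescaling the offsets lets a timing shuffler with larger $\gamma$ simulate any timing shuffler with $\gamma=1$.

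Let $v_j^*$ be the most frequent value in batch $j$, with ties broken in a fixed way. Let $k_j$ be the number of entries of the batch that differ from $v_j^*$. Split the values of the batch into two sides by adding each in turn to the currently lighter side. The final weights differ by at most $w(v_j^*)$. This gives a set $A_j$, determined by the multiset, such that both $A_j$ and its complement have weight at least $k_j/2$.

Fix an even integer $N\in[n/200,n/100]$. Let $\mathcal E$ be the event that $\sum_jk_j\ge2N$. The view determines whether $\mathcal E$ occurs.

*Case 1: $\Pr[\mathcal E]\le1/10$.* Outside $\mathcal E$, at most $n/50$ users have $\vec y_i\ne\vec v^{\,*}=(v_1^*,\dots,v_m^*)$. Apply (2) to the guess $g_i(\rho,\vec v^{\,*})$, with perfect shufflers, and average over $i$. We obtain
$$\bar\mu\ge\tfrac14-\tfrac1{10}-\tfrac1{50}\ge\tfrac1{50}.$$

*Case 2: $\Pr[\mathcal E]>1/10$.* Fix $i$. Shuffler $j$ uses $\mathcal S[A_j]$ if $g_i=1$, and $\mathcal S[\mathcal Y\setminus A_j]$ if $g_i=0$.

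On $\mathcal E$, the analyzer makes $N$ comparisons in total between the sets $A_j$ and their complements, with at most $\lceil k_j/2\rceil$ in batch $j$. Let $Z$ count those won by the sets $A_j$. Given $x$, $\rho$, and the messages, Lemma 3.1 shows that $Z\sim\mathrm{Bin}(N,\frac12+\theta)$ if $g_i=1$, and $Z\sim\mathrm{Bin}(N,\frac12-\theta)$ if $g_i=0$.

Let $h=\lceil9/\gamma\rceil\le10/\gamma$. The analyzer guesses $1$ if $Z\ge N/2+h$, and $0$ if $Z\le N/2-h$. It abstains otherwise, and also outside $\mathcal E$. On $\mathcal E$, the guess equals $g_i$ with probability
$$p=\Pr[\mathrm{Bin}(N,\tfrac12+\theta)\ge N/2+h].$$
Comparing the two tails term by term, it equals $1-g_i$ with probability at most
$$p\Big(\frac{1-2\theta}{1+2\theta}\Big)^{2h}\le pe^{-8\theta h}\le pe^{-8}.$$

The assumptions on $\gamma$ and $\delta$ give $h\le10n/C\le N/8$ and $16h^2/N\le\frac12\log(1/\delta)$. By (3), $p\ge\sqrt\delta/15\ge100\delta$. Now (1) implies
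$$p\left(\tfrac1{10}-\mu_i\right)\le e\cdot p\left(\mu_i+e^{-8}\right)+\frac p{100},$$
so $\mu_i\ge1/50$. This holds for every $i$.

In both cases, Lemma 2.1 gives error at least $\sqrt n/150$. For a single shuffler, the same proof applies to one batch of $mn$ messages, with $\vec v^{\,*}=(v^*,\dots,v^*)$. ∎

## 4 Differentially Private Summation

We now state our result on secure summation and deduce both upper bounds from it. From here on, $n$ is sufficiently large and $q$ is a prime with $4n^2\le q\le8n^2$.

A protocol with inputs in $\mathbb F_q$ is *$\eta$-secure* if, for every admissible choice of shufflers, its views on any two inputs with the same sum are within total variation distance $\eta$. We prove the following in Section 5.

**Theorem 4.1.** For $0\le\gamma\le1$ and $0<\eta<1$, there is an $\eta$-secure protocol in the $\gamma$-MD-shuffle model that computes the sum over $\mathbb F_q$ with probability at least $1-1/n$. It uses
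$$m=O\left(\left(1+\frac{\gamma^2n}{\log n}\right)\left(1+\frac{\log(1/\eta)}{\log n}\right)\right)$$
messages per user, each of $O(\log(mn))$ bits.

The next reduction is due to Balle et al. [BBGN20]. Appendix A verifies it in our model.

**Lemma 4.2.** Let $0<\varepsilon\le1$. An $\eta$-secure protocol that computes the sum over $\mathbb F_q$ with probability at least $1-1/n$ yields an $(\varepsilon,4\eta)$-DP protocol for real summation, with the same communication and error $O(1/\varepsilon)$.

Taking $\eta=\delta/4$ proves **Theorem 1.4**.

**Proof of Theorem 1.5, part 2.** Let $a=\varepsilon/3$ and $\delta'=\delta/10$. Take the $(a,\delta')$-DP protocol of Theorem 1.4 for perfect shufflers.

Fix an input. Let $P$ be the joint law of the messages and permutations under the pooled shufflers, and let $U$ be their law under perfect shufflers. Put $L=dP/dU$ and $s=1+a^{-1}\log(1/\delta')$. Conditioning on the messages and applying Lemma 1.6 to each permutation gives
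$$\mathbb E_U[L^{\pm s}]\le e^{s^2\gamma^2mn}\le e,$$
provided $c$ is small enough. Hence, for every event $F$,
$$\begin{aligned}
P(F)&\le e^aU(F)+e^{-a(s-1)}\mathbb E_U[L^s]\le e^aU(F)+e\delta',\\
U(F)&\le e^aP(F)+e^{-as}\mathbb E_U[L^{-s}]\le e^aP(F)+e\delta'.
\end{aligned}$$

Apply the first inequality on an input, then privacy under perfect shufflers, and then the second inequality on a neighboring input. The resulting parameters are $3a=\varepsilon$ and $(e+e^a+e^{2a+1})\delta'\le\delta$.

For a single shuffler, tag each message with its index $j$. A uniform shuffle of all tagged messages is a post-processing of $m$ uniform shuffles. Lemma 1.6, applied to permutations of $[mn]$, gives the same moment bound. ∎

## 5 Security of the Summation Protocols

To *split* $z\in\mathbb F_q$ into shares means to choose the shares uniformly, subject to their sum being $z$. Throughout this section, $r=700$.

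### 5.1 Reduction to Transfers

A *transfer* adds $\Delta(\mathbf e_i-\mathbf e_{i+1})$ to the input, for some $i<n$ and $\Delta\in\mathbb F_q$. A protocol has *transfer distance* at most $\alpha$ if every transfer changes its view by at most $\alpha$ in total variation, for all inputs and all admissible shufflers.

**Lemma 5.1.** Suppose a protocol has transfer distance at most $\alpha$. Let each user split its input into $h$ shares, and run a separate copy of the protocol on each vector of shares. The resulting protocol is $n(2\alpha)^h$-secure.

*Proof.* Fix $i$, and let $\mathcal L$ be the line spanned by $\mathbf e_i-\mathbf e_{i+1}$. Let $W_b(z)$ be the law of the view of copy $b$ on input $z$, and let $\overline W_b(z)$ be its average over $z+\mathcal L$. The difference $E_b=W_b-\overline W_b$ satisfies $\|E_b(z)\|_1\le2\alpha$.

Each shuffler sees only its own batch, so the copies are independent given their inputs. The full view thus has law
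$$\mathbb E_{z_1+\dots+z_h=z}\ \bigotimes_{b=1}^h\left(\overline W_b(z_b)+E_b(z_b)\right).$$

Expand the product. A term containing some $\overline W_b$ is unchanged when $v\in\mathcal L$ is added to $z$, because we can add $v$ to $z_b$. The one remaining term has $\ell_1$ norm at most $(2\alpha)^h$. So the transfer distance is at most $(2\alpha)^h$. Any two inputs with the same sum are joined by at most $n-1$ transfers. ∎

### 5.2 Linked Shares for Small Distortion

**Definition 5.2** (Linked-share protocol). A known set of $k$ users is active, and all other users send only $\bot$. Each active user splits its input into $r$ shares, one for each *round*. Each round uses two shufflers of its own.

To send a share $x$, the user picks a uniform label $\ell\in[\Lambda]$ and uniform $a,b\in\mathbb F_q$, and sets $u=x-ab$. It sends $(\ell,a,u)$ to the first shuffler and $(\ell,b)$ to the second.

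All rounds run in parallel. If the labels within each round are distinct, the analyzer can pair the messages and add up the shares. Security does not depend on $\Lambda$.

**Lemma 5.3.** Suppose $n^{1/10}\le k\le n$ and $\gamma^2k\le\frac1{64}\log k$. Then the linked-share protocol is $n^{-2}$-secure for the inputs of the active users.

*Proof.* We identify the active users with $[k]$, and write $\chi(t)=e^{2\pi\mathrm it/q}$.

**Enlarging the view.** Consider one round, with share vector $x\in\mathbb F_q^k$. Assign the active users to $k$ *slots* by a hidden uniform bijection $\psi$. For each slot $p$, reveal the values $(\ell_p,a_p,u_p,b_p)$ of its user, and the output positions $o_1(p),o_2(p)$ of that user's two messages. This data, denoted by $V$, determines the actual view of the round.

We take densities and expectations over $V$ with respect to the uniform measure. Under this measure, $\ell,a,u,b$ are independent uniform vectors, and $o_1,o_2$ are independent uniform injections from $[k]$ to $[n]$.

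Given $\psi$, the first batch is determined by $(\ell,a,u)$ and the second by $(\ell,b)$. Let $F_\psi(\ell,a,u,o_1)$ and $H_\psi(\ell,b,o_2)$ be the resulting conditional densities of $o_1$ and $o_2$. By Lemma 1.6,
$$\mathbb E_V[F_\psi^4]\le e^{16\gamma^2k},\qquad\mathbb E_V[H_\psi^4]\le e^{16\gamma^2k}.\tag{4}$$

Put $\phi_p=a_pb_p+u_p$. For $\xi\in\mathbb F_q^k$, define $\xi^\psi$ by $\xi^\psi_{\psi(i)}=\xi_i$. The density of $V$ given $x$ is
$$q^k\,\mathbb E_\psi\left[F_\psi H_\psi\,\mathbf 1\{\phi_{\psi(i)}=x_i\text{ for all }i\}\right]=\sum_{\xi\in\mathbb F_q^k}\chi(-\langle\xi,x\rangle)\,\widehat W_\xi(V),\tag{5}$$
where $\widehat W_\xi(V)=\mathbb E_\psi[F_\psi H_\psi\,\chi(\langle\xi^\psi,\phi\rangle)]$.

**Bounding one coefficient.** Let $|\zeta|$ denote the number of nonzero coordinates of $\zeta\in\mathbb F_q^k$. For any functions $f$ and $g$,
$$\left|\mathbb E_{a,u,b}\left[f(a,u)\,g(b)\,\chi(\langle\zeta,\phi\rangle)\right]\right|\le q^{-|\zeta|/2}\,\|f\|_2\|g\|_2,\tag{6}$$
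with norms taken under the uniform measure. Indeed, the operator $g\mapsto\mathbb E_b[g(b)\chi(\sum_p\zeta_pa_pb_p)]$ is a tensor product of $k$ operators on $L^2(\mathbb F_q)$. The $p$-th has norm $q^{-1/2}$ if $\zeta_p\ne0$, by Parseval's identity, and norm $1$ otherwise. Cauchy–Schwarz then gives (6).

Expand $|\widehat W_\xi|^2$ as an average over independent $\psi,\psi'$. For fixed $\psi,\psi',\ell,o_1,o_2$, apply (6) with
$$f=F_\psi F_{\psi'},\qquad g=H_\psi H_{\psi'},\qquad\zeta=\xi^\psi-\xi^{\psi'}.$$
By Cauchy–Schwarz and (4), the average of $\|f\|_2\|g\|_2$ over $\ell,o_1,o_2$ is at most $e^{16\gamma^2k}$.

Let $M(\xi)$ be the number of distinct rearrangements of $\xi$. At most $\binom kdd!\le k^d$ of them are at Hamming distance $d$ from a given one. Since $\sqrt q\ge2k$,
$$\mathbb E_V|\widehat W_\xi|^2\le e^{16\gamma^2k}\,\mathbb E_{\psi,\psi'}\,q^{-|\xi^\psi-\xi^{\psi'}|/2}\le\frac{k^{1/4}}{M(\xi)}\sum_{d\ge0}\Big(\frac k{\sqrt q}\Big)^d\le\frac{2k^{1/4}}{M(\xi)}.$$
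If $\xi$ is not constant, then $M(\xi)\ge k\ge16$, and so
$$\mathbb E_V|\widehat W_\xi|\le M(\xi)^{-1/4}.\tag{7}$$

**Combining the rounds.** Multiply (5) over the rounds and average over the splittings of the input $z$. Only the terms with the same $\xi$ in every round survive. The joint density is therefore
$$\sum_\xi\chi(-\langle\xi,z\rangle)\prod_{j=1}^r\widehat W^{(j)}_\xi(V_j).$$
The terms with constant $\xi$ depend on $z$ only through its sum. By (7), the distance between the views on two inputs with the same sum is at most $\sum_{\xi\text{ nonconstant}}M(\xi)^{-r/4}$.

Group the vectors $\xi$ by their multisets of entries. For $s\ge1$, there are at most $q^{s+1}k^s\le q^{3s}$ multisets with $s+1$ distinct values. Each has
$$M\ge k(k-1)\cdots(k-s+1)\ge(k!)^{s/k}\ge k^{s/2}$$
rearrangements, and contributes $M^{1-r/4}$ to the sum. Hence the distance is at most
$$\sum_{s\ge1}\left(q^3k^{1/2-r/8}\right)^s\le\sum_{s\ge1}\left(512\,n^{6-8.7}\right)^s\le n^{-2}.\qquad∎$$

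In this proof, $\phi$ is a function of the enlarged view, and it lists the shares of the round in uniformly random order. Setting $\gamma=0$ thus recovers the following case of the results of [BBGN20, GMPV20].

**Fact 5.4.** Let $n^{1/10}\le k\le n$. Suppose $k$ users each split their input into $r$ shares, and send the $j$-th shares through the $j$-th of $r$ independent perfect shufflers. This protocol is $n^{-2}$-secure.

**Lemma 5.5.** If $\gamma^2\le n^{-1/4}$, there is a protocol for all $n$ users with $O(1+\gamma^2n/\log n)$ messages per user and transfer distance at most $n^{-2}$. It computes the sum whenever the labels within each round are distinct.

*Proof.* Let $k=\min(n,\lfloor\log n/(640\gamma^2)\rfloor)$, with $k=n$ if $\gamma=0$. This satisfies the hypotheses of Lemma 5.3.

Choose $\lceil(n-1)/(k-1)\rceil$ intervals of $k$ users so that every pair $\{i,i+1\}$ lies in one of them. Each user splits its input among the intervals that contain it. Each interval runs the linked-share protocol on its own $2r$ shufflers.

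For a transfer between $i$ and $i+1$, couple the splittings so that only the input of one interval containing both users changes. The sum of that input is unchanged, so Lemma 5.3 applies. ∎

### 5.3 Scattered Shares for Large Distortion

Now suppose $n^{-1/4}\le\gamma^2\le1$. Set
$$c_1=\frac1{2048r^2},\qquad k=\Big\lfloor\frac{c_1\log n}{\gamma^2}\Big\rfloor,\qquad B=\Big\lceil e^{1+2/c_1}\cdot\frac nk\Big\rceil.$$
Then $k\ge\frac{c_1}2\log n$, $B\ge n^{3/4}/\log n$, and $B=O(\gamma^2n/\log n)$.

**Definition 5.6** (Scattered-share protocol). There are $2r$ parallel rounds, each with $B$ shufflers of its own. Every user splits its input into $2r$ shares. It sends its $j$-th share to a uniformly random shuffler of round $j$, and sends $\bot$ to the other shufflers of that round. The analyzer adds all non-dummy messages.

**Lemma 5.7.** The scattered-share protocol has transfer distance $O(n^{-1/8})$.

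*Proof.* We compare the inputs $z+\Delta\mathbf e_{i_0}$ and $z+\Delta\mathbf e_{i_1}$ for distinct users $i_0,i_1$. Fix $t=\lceil n^{1/4}\rceil$ other users, called *helpers*. Let $T$ consist of the helpers together with $i_0$ and $i_1$.

**Separating the users of $T$.** A given shuffler receives $k$ or more shares from users outside $T$ with probability at most
$$\binom nkB^{-k}\le\Big(\frac{en}{kB}\Big)^k\le e^{-2k/c_1}\le\frac1n.$$
Call an execution *good* if, in every round, the users of $T$ choose distinct shufflers, each of which receives fewer than $k$ shares from outside $T$. An execution fails to be good with probability at most
$$2r\left(\frac{(t+2)^2}B+\frac{t+2}n\right)=O(n^{-1/8}).$$

Condition on the execution being good, on the shares and choices of all users outside $T$, and on the set $J_j$ of shufflers used by $T$ in each round $j$. These data have the same law under both inputs. Given them, $T$ is matched to each $J_j$ by an independent uniform bijection. The outputs of all other shufflers are independent of these matchings and of the shares of $T$, so we ignore them.

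**Creating clones.** For $\mathcal S\in J_j$, let $Q_{\mathcal S,i,x}$ be the output law of $\mathcal S$ when user $i\in T$ sends it the share $x$. Fix $\mathcal S$ and $x$. The batches for different $i$ are rearrangements of one another, and have at most $k$ non-dummy entries. Thus the laws $Q_{\mathcal S,i,x}$ have densities $L_i$ with respect to one common law $U$, that of a uniform rearrangement. These densities satisfy the bound of Lemma 1.6.

Let $\beta=t^{-1/(4r)}$. Put $i^*=i_0$ in the first $r$ rounds and $i^*=i_1$ in the last $r$ rounds. For every helper $i$, Cauchy–Schwarz gives
$$\begin{aligned}
\mathbb E_U(\beta L_{i^*}-L_i)_+&\le\beta^{8r}\,\mathbb E_U\left[L_{i^*}^{8r}L_i^{1-8r}\right]\\
&\le t^{-2}\left(\mathbb E_U[L_{i^*}^{16r}]\;\mathbb E_U[L_i^{2-16r}]\right)^{1/2}\\
&\le t^{-2}e^{256r^2\gamma^2k}\le t^{-2}n^{1/8}\le t^{-3/2}.
\end{aligned}$$

Let $Q'_{\mathcal S,i,x}$ be the distribution proportional to $(Q_{\mathcal S,i,x}-\beta Q_{\mathcal S,i^*,x})_+$. By the bound above, $Q_{\mathcal S,i,x}$ is within distance $t^{-3/2}$ of
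$$\beta\,Q_{\mathcal S,i^*,x}+(1-\beta)\,Q'_{\mathcal S,i,x}.$$
Replace the output law of every helper's shuffler by this mixture. On either input, the view changes by at most $2rt\cdot t^{-3/2}=O(n^{-1/8})$.

In the modified experiment, each helper tosses a coin of bias $\beta$ in each round, independently of all shares and matchings. On heads, its shuffler acts as if the share had come from $i^*$.

Let $\mathcal C$ be the set of helpers whose $2r$ coins are all heads. Then $|\mathcal C|\sim\mathrm{Bin}(t,t^{-1/2})$. By Chebyshev's inequality, $|\mathcal C|\ge\sqrt t/2\ge n^{1/10}$ except with probability at most $4/\sqrt t=O(n^{-1/8})$. Condition on any outcome of the coins with this property, and fix $i\in\mathcal C$.

**Passing the transfer through a clone.** We first compare $z+\Delta\mathbf e_{i_0}$ with $z+\Delta\mathbf e_i$ in this conditioned experiment. Let $\mathcal D=\mathcal C\cup\{i_0\}$. Condition further on all shares and choices of $T\setminus\mathcal D$, and on the shares and choices of $\mathcal D$ in the last $r$ rounds. These data have the same law under the two inputs.

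The first $r$ shares of each user in $\mathcal D$ now form a splitting of a residual input. The two vectors of residual inputs have the same sum. In each of the first $r$ rounds, the shares of $\mathcal D$ are matched uniformly to a fixed set of $|\mathcal D|$ shufflers. A shuffler $\mathcal S$ in this set that receives $x$ outputs a sample from $Q_{\mathcal S,i_0,x}$, whoever sent it.

The view is therefore a post-processing of the protocol in Fact 5.4, run by $\mathcal D$. So the two views are within distance $n^{-2}$.

Exchanging the roles of the two halves of the rounds shows that the views on $z+\Delta\mathbf e_i$ and $z+\Delta\mathbf e_{i_1}$ are also within $n^{-2}$, given the same coins. Adding all the losses proves the lemma. ∎

**Proof of Theorem 4.1.** For every $\gamma\le1$, Lemma 5.5 or Lemma 5.7 gives a protocol with $O(1+\gamma^2n/\log n)$ messages and transfer distance at most $\frac12n^{-1/9}$. Apply Lemma 5.1 with
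$$h=\left\lceil9\left(1+\frac{\log(1/\eta)}{\log n}\right)\right\rceil.$$
The result is $\eta$-secure and has the stated number $m$ of messages.

Finally, take $\Lambda=mn^3$. Two labels in the same round collide somewhere with probability at most $mn^2/\Lambda=1/n$. Each message has $O(\log\Lambda+\log q)=O(\log(mn))$ bits. ∎

## 6 Conclusion and Discussion

For constant $\varepsilon\le1$ and inverse-polynomial $\delta$, we have determined up to constant factors how much message-dependent distortion is compatible with constant error and constantly many messages. It is $\Theta(\sqrt{\log n/n})$ when each shuffler sees its own batch, and $\Theta(1/\sqrt{n\log n})$ when the shufflers see everything. By contrast, [GKM+23] tolerate any constant distortion that is independent of the messages. An implementation based on random delays should therefore also ensure that its offsets do not depend on the messages it forwards.

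Several questions remain open. We do not know whether the factor $1+\log(1/\delta)/\log n$ in Theorem 1.4 is necessary for superpolynomially small $\delta$. For $\gamma>1$, the lower bound $\Omega(n/\log n)$ persists, but we have not proved a matching upper bound. Finally, our attacks use the multiset of an entire batch. It would be interesting to know what happens when the offsets must be chosen online with little memory.

## A Additional Proofs

**Proof of Lemma 4.2.** User $i$ runs the secure protocol on $z_i=\lfloor nx_i\rfloor+\nu_i\bmod q$. Here $\nu_i$ is the difference of two independent Pólya variables with parameters $(1/n,e^{-\varepsilon/n})$. A sum of $n$ such Pólya variables is geometric, so $\nu=\sum_i\nu_i$ satisfies $\Pr[\nu=j]\propto e^{-\varepsilon|j|/n}$ for $j\in\mathbb Z$.

**Privacy.** The integer $s=\sum_i\lfloor nx_i\rfloor$ has sensitivity $n$, so $s+\nu$ is $(\varepsilon,0)$-DP. Fix the shufflers. For every $z$, the view on $z$ is within distance $\eta$ of the view on $(\sum_iz_i,0,\dots,0)$. The latter view is a post-processing of $s+\nu$. Hence the actual view is $(\varepsilon,(1+e^\varepsilon)\eta)$-DP, and $1+e^\varepsilon\le4$.

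**Error.** The analyzer finds the $\hat s\in\{0,\dots,n^2\}$ closest to the recovered sum in cyclic distance modulo $q$, and outputs $\hat s/n$.

If the sum is recovered correctly, then $\hat s$ is within cyclic distance $2|\nu|$ of $s$. Since $|\hat s-s|\le n^2\le q/2$, this means $|\hat s-s|\le2|\nu|$. Rounding contributes at most $1$ to the error. Incorrect recovery has probability at most $1/n$ and causes error at most $n$. The expected error is therefore at most $2+2\,\mathbb E|\nu|/n=O(1/\varepsilon)$. ∎
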